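\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{e}}

\title{The cost of fast adaptation with bounded rate constants:\\ a speed limit and asymptotically optimal circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationary metabolic cost of the integral controller of Briat, Zechner and Khammash approaches that of constitutive production as one rate constant tends to infinity. We ask how closely this limit can be approached when rate constants and resting concentrations are bounded. We consider deterministic mass-action controllers, of any size and bounded molecularity, that hold a stable unimolecular network at an equilibrium. Suppose that the relative excess cost is at most $\eps$ and that each species has a rate budget $K$. Then halving the effect of a relative disturbance $\delta$ takes a time of at least
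\[
(\E-o(1))\,K^{-1}\ln(1/\eps)\,\log_2\bigl(1/\max\{|\delta|,\eps\}\bigr)
\]
as $\eps,\delta\to0$. Two bimolecular circuits attain this bound, constant included: a globally convergent one for $|\delta|\ge\eps$, and a locally stable one when $\delta$ tends to zero first. The least cost compatible with a small-signal response time $T\to\infty$ is therefore $\exp(-(1+o(1))\sqrt{KT\ln2/\E})$. The original controller needs a cost of order at least $1/(KT)$.
\end{abstract}

\section*{Introduction}

A biochemical circuit adapts perfectly when its output returns exactly to a set-point after a lasting disturbance. Integral feedback provides this property in natural systems \cite{Yi} and in engineered ones \cite{BGK,Aoki}. A chemical integrator, however, keeps making and destroying molecules when there is no error to correct. The host pays for this turnover at all times, and an in-vitro circuit pays for it from a finite stock of fuel.

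Briat, Zechner and Khammash \cite{BZK} computed this burden for an autocatalytic integral controller (see also \cite{Briat}). They split it into the \emph{constitutive limit}, which is the cost of actuation, and the remaining \emph{cost of adaptation}. They showed that the latter vanishes, at no loss of performance, when the actuation rate constant tends to infinity. Rate constants are limited in practice, and lowering the cost of their controller then slows it down in proportion. A proportionality between cost and speed also appears in the energy--speed--accuracy relation for sensory adaptation \cite{Lan}, and in a recent analysis of slow stochastic antithetic control \cite{Tkacik}. These results, like the performance limits in \cite{Olsman}, concern particular architectures. General bounds exist for noise suppression in terms of signalling events \cite{Lestas}, and for the speed of a reaction network in terms of its dissipation along the transient \cite{YI}. They do not determine how fast a deterministic controller can respond when it is almost inactive at rest.

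The present paper answers this question asymptotically for mass-action control of stable unimolecular networks, with bounded rate constants and resting concentrations. We prove a lower bound on the response time that does not depend on the number of controller species, and we construct circuits that match it in two regimes. The optimal cost decreases faster than every power of the response time, so proportionality between cost and speed is not a general law. For small disturbances it nevertheless decreases only exponentially in the \emph{square root} of that time. We know of no earlier result of either kind. The circuits use several classical ideas: the multiplication of sensitivities along cascades \cite{HF}, the optimization of gain against delay in amplifier chains \cite{MC,CSD}, event-based control \cite{AB}, low-gain integral control with a varying gain \cite{LR}, and Smith's predictor \cite{Smith}.

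\section*{Results and Discussion}

\textbf{The reaction network.} As in \cite{BZK}, the network has first-order kinetics and is actuated through the production of its first species $\boldsymbol{X_1}$:
\begin{equation}\label{eq:plant}
\dot x=Ax+e_1u,\qquad y=e_\ell^Tx .
\end{equation}
The set-point is $\mu>0$. The static gain is $g=-e_\ell^TA^{-1}e_1$, the constitutive input is $u^*=\mu/g$, and the corresponding state is $\bar x=-A^{-1}e_1u^*$. We take the largest permitted resting concentration as the unit of concentration.

\medskip\noindent\textbf{Admissible controllers.} Fix $K>0$ and an integer $q\ge2$. A controller is a finite set of additional species and mass-action reactions, which may read, consume or produce any species. Reaction $r$ has stoichiometric vector $\zeta_r$ and flux $k_rm_r(c)$, where $c$ collects all concentrations and $m_r$ is a monomial of degree at most $q$. The controller comes with a \emph{resting point} $c^*$, an equilibrium of the closed loop at which $y=\mu$. We call it \emph{admissible} if, for every species $i$,
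\begin{equation}\label{eq:budget}
0\le c_i^*\le1,\qquad \sum_rk_r\zeta_{ri}^+\le K,\qquad \sum_rk_r\zeta_{ri}^-\le K .
\end{equation}
Here $\zeta^\pm$ are the positive and negative parts, and the sums run over the controller reactions. Bounding single rate constants would not be enough, since parallel reactions or a concentrated catalyst can imitate a large one.

\medskip\noindent\textbf{Assumptions.} The network is fixed and satisfies the following conditions.
\begin{description}
\item[Assumption 1.] $A$ is Metzler and Hurwitz stable, and $-A^{-1}e_1$ has positive entries.
\item[Assumption 2.] $u^*\le K/2$ and $\bar x_i\le1/2$ for all $i$.
\end{description}
Positivity in Assumption 1 means that every species is fed, directly or not, by the input. Assumption 2 leaves room for regulation and is used only in the constructions.

\medskip\noindent\textbf{Cost and response time.} An \emph{actuation reaction} has no network species among its reactants, and its only net effect is to make one molecule of $\boldsymbol{X_1}$. The total flux of these reactions is $u$. All other controller reactions are \emph{charged}. The \emph{cost} of the controller is the number of molecules that they make or destroy per unit time at rest, relative to the constitutive flux:
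\begin{equation}\label{eq:cost}
\frac1{u^*}\sum_{r\ \rm charged}\|\zeta_r\|_1\,k_rm_r(c^*).
\end{equation}
For the controller of \cite{BZK}, namely $\dot v=\alpha v(\mu-y)$ and $u=kv$, this is $2\alpha\mu/k$. It equals their cost of adaptation divided by their constitutive limit when the elementary costs are equal. Weights bounded above and away from zero would not change our asymptotic formulas.

To measure speed, we start at the resting point and replace $u$ by $(1+\delta)u$ in \eqref{eq:plant}, where $0<|\delta|\le1/2$. Without feedback the output would move to $(1+\delta)\mu$. The \emph{response time} is the time after which at least half of this error stays removed:
\[
T(\delta)=\inf\{t\ge0:\ |y(t')-\mu|\le|\delta|\mu/2\ \text{ for all }t'\ge t\}.
\]
It is infinite if there is no such time or if the solution blows up. An admissible controller of the form in \cite{BZK} with a small cost $\eps$ has $KT(\delta)\ge1/(10\eps)$; see Example~\ref{ex:auto}.

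\medskip\noindent\textbf{The speed limit.} Theorem~\ref{th:lower} shows that every admissible controller of cost at most $\eps$ satisfies
\begin{equation}\label{eq:law}
KT(\delta)\ \ge\ (\E-o(1))\,\ln\frac1\eps\ \log_2\frac1{\max\{|\delta|,\eps\}}\qquad(\eps,\delta\to0),
\end{equation}
uniformly over controllers.

The following picture guides the proof. A controller species much more abundant than $\eps$ turns over too slowly to carry a signal. A rare species can change quickly, but it is too dilute to remove anything at a useful rate. The way left to amplify a relative deviation is to multiply rare concentrations. Squaring doubles the deviation and lowers the concentration from $\eps$ to $\eps^2$. A catalytic stage then regains a factor $b$ in time $b/K$. Since $b/\ln b$ is smallest at $b=\E$, returning to the level $\eps$ takes a time $(\E/K)\ln(1/\eps)$. The last factor in \eqref{eq:law} counts the doublings. They must continue until the deviation is of order one, or until it has been amplified by $1/\eps$.

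\medskip\noindent\textbf{A gated integral controller.} Our first circuit makes the reference and measurement reactions of \cite{BZK} depend on a catalyst, the \emph{gate}, which is nearly absent at rest. Two sensors detect positive and negative errors. Each feeds a \emph{relay} that alternates squaring with amplification and produces the gate. The circuit is bimolecular, has $O(\ln^2(1/\eps))$ species and costs at most $\eps$. Its resting point attracts every trajectory in which the integrator species is initially present. Moreover, for a constant $C$ and as $\eps\to0$,
\[
KT(\delta)\le\ln\frac1\eps\,\Bigl((\E+o(1))\log_2\frac1{|\delta|}+C\Bigr)\qquad\text{for all }\eps\le|\delta|\le\tfrac12
\]
(Theorem~\ref{th:gate}). One circuit thus matches \eqref{eq:law} for all small disturbances of size at least $\eps$. No concentration exceeds one during these responses.

\medskip\noindent\textbf{The least cost of adaptation.} The bound \eqref{eq:law} stops growing when $|\delta|$ falls below $\eps$. Our second circuit shows that this saturation is real. It uses a relay as a linear amplifier and compensates for its delay with a predictor. Its resting point is locally exponentially stable, and its \emph{small-signal response time} $T_0=\limsup_{\delta\to0}T(\delta)$ satisfies $KT_0\le(\E+o(1))\ln(1/\eps)\log_2(1/\eps)$ (Theorem~\ref{th:pred}). Solving this inequality and \eqref{eq:law} for $\eps$ gives
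\begin{equation}\label{eq:root}
\inf\{\text{cost of an admissible controller with }T_0\le T\}
=\exp\Biggl(-(1+o(1))\sqrt{\frac{KT\ln2}{\E}}\,\Biggr)
\end{equation}
as $T\to\infty$. The constant depends neither on the network nor on $q$. Reactions of any fixed higher order therefore bring no gain at this level.

\medskip\noindent\textbf{Scope.} These results are asymptotic statements about rate equations, and the circuits are not proposals for experiments. They contain species at concentrations below $\eps^2$, and we model neither molecular noise nor dilution. Their low cost needs precisely tuned rates, although the tracking property of the gated circuit does not depend on the tuning of its sensors and relays. As in \cite{BZK}, the cost is a stationary power, so the expense of a correction is not counted. Oscillating resting states are not covered. Finally, we do not estimate how small $\delta$ must be for the second circuit, and between that threshold and $\eps$ we prove only the lower bound.

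\newpage
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Preliminaries}

Assumptions 1 and 2 hold unless stated otherwise. We rescale time so that $K=1$, which leaves the cost unchanged, and we write $L=\ln(1/\eps)$. Constants may depend on the network, on $\mu$ and $q$, and on a tolerance $\eta$. They never depend on the controller.

The function $h(t)=g^{-1}e_\ell^T\E^{At}e_1$ is a probability density on $[0,\infty)$ with an exponential tail. Let $H$ be its Laplace transform and $\tau$ its mean. Markov's inequality gives $\int_{4\tau}^\infty h\le1/4$. Define the relative errors of the output and of the input by
\[
z=y/\mu-1,\qquad \nu=(1+\delta)u/u^*-1 .
\]
If the controller acts only through $u$, then $z=h*\nu$ up to a decaying term, which vanishes when $x(0)=\bar x$.

\begin{example}\label{ex:auto}\rm
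Let $\dot v=\alpha v(\mu-y)$ and $u=kv$, with $k\le1$ and $2\alpha\mu/k\le\eps\le1/(40\tau)$. As long as $|\ln(v/v^*)|\le|\delta|/10$, we have $|\nu-\delta|\le|\delta|/5$, hence $|z|\le2|\delta|$ and $|\dot v/v|\le\eps|\delta|$. These bounds therefore last until $t=1/(10\eps)\ge4\tau$, at which time $|z|\ge\frac34\cdot\frac45|\delta|>|\delta|/2$. Thus $T(\delta)\ge1/(10\eps)$.
\end{example}

We specify our circuits by quadratic differential equations in which every negative term of $\dot c_i$ contains the factor $c_i$. Each term is realized by a reaction with at most two reactants that adds or removes one molecule of species $i$ \cite{HT}. The rate budget then says that, in each equation, the positive coefficients sum to at most one, and likewise the negative ones in absolute value. The cost is the sum of the absolute values of all terms of the controller equations at rest, divided by $u^*$. In an admissible circuit, species $i$ therefore contributes at most $2c_i^*/u^*$. The actuation reaction is always $\boldsymbol V\to\boldsymbol V+\boldsymbol{X_1}$ with rate constant one, so that $u=v$.

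\section{The speed limit}

\begin{theorem}\label{th:lower}
For every $\eta>0$ there is $\Delta_0>0$ with the following property. If $\eps>0$, $\delta\ne0$ and $\Delta:=\max\{|\delta|,\eps\}\le\Delta_0$, then every admissible controller of cost at most $\eps$ satisfies
\[
T(\delta)\ge(1-\eta)\,\E L\log_2(1/\Delta).
\]
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/10)$. All $o(\cdot)$ terms refer to $\Delta\to0$ and are uniform in the controller, the species, the reaction and the time.

\emph{Step 1: the resting point.} The charged reactions add $O(\eps)$ to the equilibrium equation of the network. Since $y^*=\mu$, the resting input is $u^*+O(\eps)$, and $x^*=\bar x+O(\eps)$ is positive. If a controller species is absent at rest, then every reaction with net production of it has a reactant that is absent at rest. Such species remain absent after the disturbance. We delete them and the reactions that need them, and put
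\[
w_i=\ln(1/c_i^*)\ge0,\qquad \xi_i=\ln(c_i/c_i^*),\qquad M=(1-\eta)L .
\]
A controller species is \emph{rare} if $w_i\ge M$, and \emph{abundant} otherwise.

\emph{Step 2: the barrier.} Let $G(w)=\min\{M2^{w/M},2w\}$ for $w\ge0$. This function equals $M2^{w/M}$ on $[M,2M]$ and $2w$ elsewhere. It is increasing, with slope at most $4\ln2<3$. Its logarithmic derivative on $[M,\infty)$ is at most $(\ln2)/M$, so
\begin{equation}\label{eq:G}
G(w+\sigma)\le2^{\sigma/M}G(w)\qquad(w\ge M,\ \sigma\ge0).
\end{equation}
Also $\sum_jG(w_j)\le G(\sum_jw_j)$ when all $w_j\ge M$, because with two or more terms the right side is $2\sum_jw_j$. Define
\[
\beta=\frac{(1+\eta)\ln2}{\E M},\qquad \theta(t)=|\delta|\Delta^{-\eta}\E^{\beta t},\qquad t_1=\frac{1-3\eta}{\beta}\ln\frac1\Delta .
\]
On $[0,t_1]$ we have $|\delta|\Delta^{-\eta}\le\theta\le|\delta|\Delta^{2\eta-1}$, and hence
\begin{equation}\label{eq:theta}
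|\delta|=o(\theta),\qquad\theta=o(1),\qquad\theta\eps^{1-2\eta}\le|\delta| .
\end{equation}
We claim that the following inequalities hold strictly throughout $[0,t_1]$:
\begin{align}
|\xi_i|&\le2|\delta|&&\text{for network species},\label{eq:B1}\\
|c_i-c_i^*|&\le\theta\eps^{1-\eta/2}&&\text{for abundant species},\label{eq:B2}\\
|\xi_i|&\le\theta G(w_i)&&\text{for rare species}.\label{eq:B3}
\end{align}
They are strict at time zero and prevent blow-up while they hold. We assume them on $[0,t]$, where $t\le t_1$, and show that $t$ cannot be the first time of equality.

\emph{Step 3: monomials.} A species that is not rare has $\xi_i=o(\theta)$. For an abundant one this follows from $c_i^*\ge\eps^{1-\eta}$. Let $m$ be a monomial of degree at most $q$ with resting value $m^*=\E^{-W}$. The properties of $G$ give
\begin{equation}\label{eq:logm}
|\ln(m/m^*)|\le\theta G(W)+o(\theta).
\end{equation}
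Since $G(W)\le2W$ and $\theta=o(1)$, it follows that
\begin{equation}\label{eq:m}
|m-m^*|\le\E^{-W}\bigl(\E^{\theta(2W+1)}-1\bigr)\le C\theta\,(m^*)^{1-\eta/4}.
\end{equation}
If $m$ has a rare factor, this is at most $C\theta\eps^{1-5\eta/4}$. If it has none, then $\ln(m/m^*)=o(\theta)$. In both cases $m-m^*=o(\theta)$. Finally, \eqref{eq:m}, H\"older's inequality, \eqref{eq:budget} and \eqref{eq:cost} give, for every species $i$,
\begin{equation}\label{eq:flux}
\sum_{r\ \rm charged}|\zeta_{ri}|k_r|m_r-m_r^*|\le C\theta\,2^{\eta/4}(\eps u^*)^{1-\eta/4}=O(\theta\eps^{1-\eta/4}).
\end{equation}

\emph{Step 4: abundant and network species.} Only charged reactions change a controller species. Integrating \eqref{eq:flux} gives $|c_i-c_i^*|=O(\theta\eps^{1-\eta/4}/\beta)$. Since $1/\beta=O(L)$, inequality \eqref{eq:B2} is strict.

An actuation monomial either has a rare factor or has only abundant factors. By Step 3 in the first case and \eqref{eq:B2} in the second, it changes by $O(\theta\eps^{1-5\eta/4})$, which is $o(|\delta|)$ by \eqref{eq:theta}. The actuation rate constants sum to at most one. The bound \eqref{eq:flux} is also $o(|\delta|)$. Therefore $\dot x=A(x-x^*)+\delta u^*e_1+o(|\delta|)$, and since $A$ is Hurwitz stable,
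\begin{equation}\label{eq:open}
x(t)-x^*=\delta(I-\E^{At})\bar x+o(|\delta|).
\end{equation}
The vector $(I-\E^{At})\bar x=u^*\int_0^t\E^{At'}e_1\,dt'$ lies between $0$ and $\bar x$. Hence \eqref{eq:B1} is strict.

\emph{Step 5: rare species.} Suppose that $\xi_i=\pm\theta G(w_i)$ at time $t$. Subtracting the equilibrium equation gives
\[
\dot\xi_i=\sum_r\zeta_{ri}k_r\Bigl(\frac{m_r}{c_i}-\frac{m_r^*}{c_i^*}\Bigr).
\]
When $\zeta_{ri}<0$, the quotient $m_r/c_i$ is a monomial. By Step 3 and \eqref{eq:budget}, these terms total $o(\theta)$. For the others, write $m_r^*/c_i^*=\E^{-\sigma_r}$ and $D_r=(G(w_i+\sigma_r)-G(w_i))^+$. By \eqref{eq:logm}, we have $\pm(\ln(m_r/m_r^*)-\xi_i)\le\theta D_r+o(\theta)$. Using $1-\E^{-b}\le\E^b-1$ for the lower sign, we obtain
\begin{equation}\label{eq:rare}
\pm\dot\xi_i\le\sum_r\zeta_{ri}^+k_r\E^{-\sigma_r}\bigl(\E^{\theta D_r+o(\theta)}-1\bigr)+o(\theta).
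\end{equation}

Production balances consumption at rest, so $\sum_r\zeta_{ri}^+k_r\E^{-\sigma_r}\le1$. The terms with $\sigma_r\le0$ have $D_r=0$ and thus total $o(\theta)$. For $\sigma_r>0$ we use $D_r\le3\sigma_r$ and the inequality $\E^b-1\le b+b^2\E^b$ for $b\ge0$. They give, uniformly in $\sigma_r$,
\[
\E^{-\sigma_r}\bigl(\E^{\theta D_r+o(\theta)}-1\bigr)\le\theta D_r\E^{-\sigma_r}+o(\theta).
\]
By \eqref{eq:G},
\[
D_r\E^{-\sigma_r}\le G(w_i)\,\frac{\ln2}{M}\,\sigma_r\E^{-(1-(\ln2)/M)\sigma_r}\le G(w_i)\,\frac{\ln2}{\E(M-\ln2)} .
\]
We insert these bounds in \eqref{eq:rare}. Since $\sum_r\zeta_{ri}^+k_r\le1$ and $\beta G(w_i)\ge2\beta M>1/2$, we get
\[
\pm\dot\xi_i\le\frac{1+o(1)}{1+\eta}\,\beta\theta G(w_i)<\dot\theta\,G(w_i).
\]
This is impossible at a first time of equality in \eqref{eq:B3}, which proves the claim.

\emph{Step 6: conclusion.} Since $t_1\to\infty$, equation \eqref{eq:open} gives $y(t_1)-\mu=(1+o(1))\delta\mu$. Hence
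\[
T(\delta)\ge t_1=\frac{(1-3\eta)(1-\eta)}{1+\eta}\,\E L\log_2(1/\Delta).
\]
As $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{The relay}

A \emph{stage} with input $I(t)\ge0$ is a species obeying
\[
\dot a=I-a/\E-(1-1/\E)a^2 .
\]
It respects the rate budget, and it remains in $[0,1]$ if it starts there and $I\le1$. A \emph{block} consists of $N$ stages in series. The first receives the \emph{square} of the block input, and the last is the block output. A \emph{relay} consists of $J$ blocks in series. We denote its input by $a_0$ and the output of its $j$th block by $a_j$. From now on $N=\lceil L+3\ln L\rceil$, so that
\begin{equation}\label{eq:N}
N=(1+o(1))L,\qquad N^2\E^{-N}=o(\eps)\qquad(\eps\to0).
\end{equation}

\begin{proposition}\label{prop:relay}
Let $\eta\in(0,1/4]$ and let $N$ be large enough. There is $a^*\in[\E^{-N},2\E^{-N}]$ such that a block with input $a^*$ has an equilibrium with output $a^*$ and with all stages in $(0,a^*]$. Suppose that the block starts at this equilibrium, that its input is always at least $a^*$, and that its input is at least $a^*\E^{\xi}$ on $[t',t'']$.
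\begin{enumerate}
\item[(a)] If $0\le\xi\le0.4N$, the output is at least $a^*\E^{(2-\eta)\xi}$ on $[t'+(1+\eta)\E N,\,t'']$.
\item[(b)] If $\xi=0.7N$, the output is at least $1/100$ on $[t'+10N,\,t'']$.
\end{enumerate}
\end{proposition}

\begin{proof}
The equilibrium $\varphi(I)$ of a stage solves $\varphi\,(1+(\E-1)\varphi)=\E I$. Hence $0\le1/\varphi(I)-1/(\E I)\le\E-1$. By iteration, the equilibrium output $\Phi(a)$ of a block with input $a$ satisfies
\[
\E^{-N}a^{-2}\le1/\Phi(a)\le\E^{-N}a^{-2}+\E .
\]
For $N\ge3$ this gives $\Phi(\E^{-N})\le\E^{-N}$ and $\Phi(2\E^{-N})\ge2\E^{-N}$, so a fixed point $a^*$ exists. Since $\varphi(I)\ge I$ on $[0,1]$, the resting values $c_1^*,\dots,c_N^*$ of the stages increase to $a^*$.

(a) The block is a cooperative system. By comparison we may start it at rest at time $t'$ with the constant input $a^*\E^\xi$, and the solution is then nondecreasing. Write stage $n$ as $c_n^*(1+b_n)$, and put $b_0=\E^{2\xi}-1$ and $\kappa_n=(1-1/\E)c_n^*$. Then
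\begin{equation}\label{eq:b}
\dot b_n=(1/\E+\kappa_n)(b_{n-1}-b_n)-\kappa_nb_n(1+b_n).
\end{equation}
It follows that $0\le b_n\le b_0$. Since $\kappa_n(2+b_0)\le4\E^{-N/5}$,
\[
\dot b_n\ge(b_{n-1}-b_n)/\E-4\E^{-N/5}b_n .
\]
Solving the linear comparison system yields
\[
b_N(t'+t)\ge b_0\exp(-4t\E^{-N/5})\Pr(S_N\le t),
\]
where $S_N$ is a sum of $N$ independent exponential variables of mean $\E$. At $t=(1+\eta)\E N$, the factor multiplying $b_0$ tends to one by Chebyshev's inequality. For large $N$, concavity then gives $1+b_N\ge1+(1-\eta/2)b_0\ge(1+b_0)^{1-\eta/2}=\E^{(2-\eta)\xi}$.

(b) Suppose that the input of a stage is at least a constant $I\le1/100$. While $a\le2I$, we have $\dot a\ge I(1-2/\E-4I)\ge I/5$. The stage thus reaches $2I$ within ten time units and stays above that level. The first stage has input at least $\E^{-0.6N}$, and $2^N\E^{-0.6N}>1$. The claim follows by induction on the stages.
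\end{proof}

\section{The gated integral controller}

\subsection{Definition and cost}

Take two relays, labelled $+$ and $-$, with $J=2N$ blocks each. Their inputs are the sensors
\begin{equation}\label{eq:sensor}
\dot a_0^\pm=\pm\tfrac14(y-\mu)a_0^\pm+\tfrac1N(a^*-a_0^\pm)+\tfrac14\bigl((a^*)^2-(a_0^\pm)^2\bigr).
\end{equation}
Put $\Sigma=\sum_{j=1}^J(a_j^++a_j^-)$. The gate $s$ and the integrator are given by
\begin{equation}\label{eq:gate}
\dot s=\frac{\Sigma(1-s)-s}{4J},\qquad\dot p_+=\mu s-p_+,\qquad\dot p_-=ys-p_-,\qquad\dot v=\alpha v(p_+-p_-).
\end{equation}
Fix $\beta_0\in(0,1/2]$ with $\int_0^\infty h(t)\E^{\beta_0t}dt\le2$. Choose $\alpha\in(0,1]$, independently of $\eps$, so that $\rho=\alpha\mu$ satisfies $\rho(1+\tau)\le1/20$ and $\rho\le\beta_0/8$.

At the resting point, $x=\bar x$, $v=u^*$, $a_j^\pm=a^*$, $s=2Ja^*/(1+2Ja^*)$ and $p_\pm=\mu s$. Inspection of the coefficients shows that the circuit is admissible. It has $4N^2+6$ species. The resting concentrations of those other than $v$ sum to $O(N^2a^*)$, and the terms of $\dot v$ are $O(Na^*)$. By \eqref{eq:N}, the cost is at most $\eps$ when $\eps$ is small.

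With $p=(p_--p_+)/\mu$, the integrator takes the form
\begin{equation}\label{eq:core}
\dot p=sz-p,\qquad\dot\nu=-\rho(1+\nu)p .
\end{equation}

\subsection{Stability and perfect adaptation}

The next statement allows the network to differ from the one used in the design.

\begin{proposition}\label{prop:global}
Connect the circuit to any network \eqref{eq:plant} with $A$ Metzler and Hurwitz stable, $g>0$ and $\rho(1+\tau)\le1/20$. Let $|\delta|\le1/2$, possibly zero. The closed loop has a locally exponentially stable equilibrium with $y=\mu$, which attracts every nonnegative solution with $v(0)>0$.
\end{proposition}

\begin{proof}
\emph{Boundedness.} The variables $s$ and $p_+$ are bounded, so $v$ grows at most exponentially and solutions exist for all time. Eventually $s\le1$. Since $y\ge0$, equation \eqref{eq:sensor} gives $\liminf a_0^+>0$. This property passes down the relay, and so $\liminf s>0$. Set $\omega=\ln(1+\nu)$ and $\chi=\omega-\rho p$. By \eqref{eq:core},
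\[
\dot\omega=-\rho p=\chi-\omega,\qquad\dot\chi=-\rho sz .
\]
Since $z\ge-1$, we have $p\ge-2$ and $\dot\omega\le2\rho$ after some time $t'$. Therefore
\[
1+z(t)\ge(1+\nu(t))\int_0^{t-t'}h(\sigma)\E^{-2\rho\sigma}d\sigma\ge\tfrac34(1+\nu(t))
\]
for large $t$, because the limit of the integral is at least $1-2\rho\tau$. At such times, $\chi\ge\ln2$ implies $1+\nu\ge2\E^{-1/10}$ and thus $z\ge1/3$. Hence eventually $\chi\le\ln2$, and $\limsup\omega\le\ln2$. In particular $Z:=\limsup|z|\le1$.

\emph{Convergence.} We now obtain successively
\[
\limsup|p|\le Z,\qquad\limsup|\dot\nu|\le2\rho Z,\qquad\limsup|z-\nu|\le2\rho\tau Z,
\]
and also $\limsup|\E^\omega-\E^\chi|\le2\rho Z$. Thus $z=\E^\chi-1+R$, where $\limsup|R|\le2\rho(1+\tau)Z\le Z/10$. The equation $\dot\chi=-\rho s(\E^\chi-1+R)$ then gives $\limsup|\E^\chi-1|\le Z/10$. Consequently $Z\le Z/5$, so $z$ and $\nu$ tend to zero and $x\to\bar x$. This argument used only that $s$ eventually lies in a compact subset of $(0,1]$. The remaining scalar equations form a cascade with convergent inputs, and they converge in turn to their resting values.

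\emph{Local stability.} Since $z=0$ at equilibrium, the linearized equations for $(x,v,p)$ do not involve the other variables. Those variables contribute a triangular block with negative diagonal. An eigenvalue with $\Re\lambda\ge0$ would therefore satisfy $\lambda=-\rho s^*H(\lambda)/(1+\lambda)$. The function $H/(1+\lambda)$ is the transform of a probability density of mean $1+\tau$. As usual for distributed delays (cf.\ \cite{BBM}), taking imaginary parts gives $|\Im\lambda|\le\rho(1+\tau)|\Im\lambda|$. So $\lambda$ is real, and the right side of the equation is negative, a contradiction.
\end{proof}

\subsection{Response time}

\begin{theorem}\label{th:gate}
For every $\eta>0$ there are $C,\eps_0>0$ such that, for $\eps\le\eps_0$, the gated controller is admissible, costs at most $\eps$, and satisfies
\[
T(\delta)\le L\bigl((1+\eta)\,\E\log_2(1/|\delta|)+C\bigr)\qquad\text{for all }\eps\le|\delta|\le1/2 .
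\]
All concentrations remain in $[0,1]$ during these responses.
\end{theorem}

\begin{proof}
Let $\eta\le1/4$, and let a tilde denote division by $\delta$. We have $\tilde\nu(0)=1$, $\tilde p(0)=0$, $\tilde z=h*\tilde\nu$ and $0<s\le1$.

\emph{Step 1: no overshoot.} We use a standard nonoscillation argument \cite{GL} to show that $d\tilde\nu/dt>-\beta_0\tilde\nu$ at all times. This holds at time zero. Suppose that it holds on $[0,t)$. On $[0,t]$ we then have $\tilde\nu>0$ and $\tilde z,\tilde p\ge0$. So $\tilde\nu$ is nonincreasing and $1+\nu\in[1/2,3/2]$. Since $\E^{\beta_0t}\tilde\nu$ is increasing there, $\tilde z\le2\tilde\nu$ and $\tilde p\le2\tilde\nu/(1-\beta_0)\le4\tilde\nu$. Hence $d\tilde\nu/dt\ge-6\rho\tilde\nu>-\beta_0\tilde\nu$ at time $t$ too.

It follows that $0\le\tilde z\le1$, $x\le3\bar x/2$ and $v\le2u^*$. With Assumption 2, these bounds make $[0,1]$ invariant for each remaining species.

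Let $t_*$ be the first time at which $\tilde\nu=1/4$. It is finite by Proposition~\ref{prop:global}. Since $\int_{4\tau}^\infty h\le1/4$, we have $\tilde z\le1/2$ after time $t_*+4\tau$, and $\tilde z\ge1/8$ on $[4\tau,t_*]$. Thus $T(\delta)\le t_*+4\tau$. Each estimate below holds from the stated time until $t_*$. If $t_*$ comes earlier, the final bound on $t_*$ is immediate.

\emph{Step 2: the sensor.} Consider the sensor and relay with the sign of $\delta$, and drop the superscript. As $\tilde z\ge0$, their species never fall below their resting values. The variable $\xi_0=\ln(a_0/a^*)$ satisfies
\[
\dot\xi_0=\frac{\mu|\delta|\tilde z}4-(1-\E^{-\xi_0})\Bigl(\frac1N+\frac{a_0+a^*}4\Bigr).
\]
On $[4\tau,t_*]$ and for large $N$, the right side is at least $\mu|\delta|/32-2\xi_0/N$ whenever $\xi_0\le N/2$. Since $(1-\E^{-2})/64>1/80$, comparison gives $\xi_0\ge\mu|\delta|N/80$ from time $4\tau+N$.

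\emph{Step 3: the relay.} Let $j=\lceil\log_{2-\eta}(32/(\mu|\delta|))\rceil$. Because $|\delta|\ge\eps$ and $1/\ln(7/4)<2$, we have $j+2\le J$ for small $\eps$. Apply Proposition~\ref{prop:relay}(a) to successive blocks, truncating $\xi$ at $0.4N$ when necessary. This gives $a_j\ge a^*\E^{0.4N}$ and then $a_{j+1}\ge a^*\E^{0.7N}$. Part (b) gives $a_{j+2}\ge1/100$. The total delay is at most $(j+1)(1+\eta)\E N+10N$.

\emph{Step 4: the gate.} Once $\Sigma\ge1/100$, equation \eqref{eq:gate} gives $s\ge1/200$ after a further time $4J=8N$. One time unit later, \eqref{eq:core} gives $\tilde p\ge1/3200$, and so $d\tilde\nu/dt\le-\rho/6400$. This can last at most $6400/\rho$. Adding the delays,
\[
t_*\le(j+1)(1+\eta)\E N+19N+4\tau+1+6400/\rho .
\]
Here $j\le\log_2(1/|\delta|)/\log_2(2-\eta)+O(1)$ and $N=(1+o(1))L$. As $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{The predictor for small disturbances}

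Take one relay with $J=\lceil N/\ln2\rceil+1$ blocks, so that $a^*2^J\ge2$. We linearize it in relative deviations. Each squaring contributes a factor two, and by \eqref{eq:b} stage $n$ of a block contributes $(1/\E+\kappa_n)/(\lambda+1/\E+2\kappa_n)$. The transfer function of the relay is thus $\Gamma F_0(\lambda)$, where $\Gamma=(1+o(1))2^J$ and $F_0$ is the transform of a sum of $JN$ independent exponential variables with rates $1/\E+O(\E^{-N})$.

Put $\gamma=\min\{\mu,u^*\}$ and $\kappa=\gamma/(a^*\Gamma)$. Both are at most $1/2$ for large $N$. With one more species $a_{-1}$ and a parameter $\alpha\in(0,a^*]$, the controller is
\begin{equation}\label{eq:pred}
\begin{gathered}
\dot a_{-1}=\gamma\Bigl(\frac{a^*y}{\mu}-\frac{a_{-1}v}{u^*}\Bigr),\qquad
\dot a_0=\gamma\Bigl(\frac{a_{-1}v}{u^*}-\frac{a_0y}{\mu}\Bigr),\\
\dot v=\kappa v(a_J-a^*)+\alpha v(\mu-y).
\end{gathered}
\end{equation}
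At any positive equilibrium the first two equations force $a_0=a^*$. Hence $a_J=a^*$ and $y=\mu$, whatever the parameters of the network. At rest, $v=u^*$ and $a_{-1}=a^*$. The circuit is admissible, and its cost is $O(N^2a^*)=o(\eps)$.

\begin{theorem}\label{th:pred}
For every $\eta>0$ and every sufficiently small $\eps$, one can choose $\alpha$ so that the resting point of the closed loop with \eqref{eq:pred} is locally exponentially stable and
\[
\limsup_{\delta\to0}T(\delta)\le(1+\eta)\,\E L\log_2(1/\eps).
\]
\end{theorem}

\begin{proof}
Let hats denote the Laplace transforms of linearized relative deviations. The first two equations of \eqref{eq:pred} give
\[
\hat a_{-1}=\frac{\gamma}{\lambda+\gamma}(\hat y-\hat v),\qquad
\hat a_0=\frac{\gamma\lambda}{(\lambda+\gamma)^2}(\hat v-\hat y).
\]
With $F=\gamma^2F_0/(\lambda+\gamma)^2$, we get $\lambda\hat v=\lambda F(\hat v-\hat y)-\alpha\mu\hat y$ and $\hat y=H(\hat v+\delta/\lambda)$. Therefore
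\begin{equation}\label{eq:resp}
\frac{\hat y}{\delta}=\frac{H(1-F)}{\Pi_\alpha},\qquad\Pi_\alpha(\lambda)=\lambda\bigl(1-F(1-H)\bigr)+\alpha\mu H .
\end{equation}
Deleting the row and column of $v$ from the Jacobian leaves a block triangular, Hurwitz stable matrix. By the Schur determinant formula, the eigenvalues in the closed right half-plane are the zeros of $\Pi_\alpha$ there, with multiplicity.

Let $f$ be the probability density with transform $F$. Its mean is
\[
\bar t=(1+o(1))\,\E JN=(1+o(1))\,\E L\log_2(1/\eps),
\]
and its variance is $O(N^2)=o(\bar t^{\,2})$. As a convolution of exponential densities, $f$ is log-concave and hence unimodal, and $f(0)=0$. All the rates are at most one, so Fourier inversion gives
\begin{equation}\label{eq:small}
\|f-f*h\|_1\le\tau\|f'\|_1=2\tau\max f\le\frac{\tau}{\pi}\int_{\mathbb R}(1+\omega^2)^{-JN/2}d\omega\longrightarrow0 .
\end{equation}
For large $N$ we thus have $|F(1-H)|<1$ on the closed right half-plane. The only zero of $\Pi_0$ there is the simple zero at the origin, and $\Pi_0'(0)=1$. For small $\alpha>0$ it moves to $-\alpha\mu+O(\alpha^2)$, while the other eigenvalues stay in the open left half-plane. This proves stability.

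For $\alpha=0$, the response \eqref{eq:resp} equals
\[
H\,\frac{1-F}{\lambda}\ \sum_{n\ge0}(F-FH)^n .
\]
The factor before the sum is the transform of $h*\bar f$, where $\bar f(t)=\int_t^\infty f$. The function $h*\bar f$ lies in $[0,1]$. By Chebyshev's inequality, it tends to zero uniformly on $t\ge(1+\eta/2)\bar t$ as $N\to\infty$. By \eqref{eq:small}, the sum changes it by $o(1)$ in the supremum norm. So for large $N$, the linear response divided by $\delta$ is at most $1/8$ in absolute value on $t\ge(1+\eta/2)\bar t$.

Now fix $N$ and let $\alpha\downarrow0$. The residue of \eqref{eq:resp} at the stable pole near the origin tends to zero, because $F(0)=1$. The other poles stay inside a fixed contour in the open left half-plane. The linear response therefore converges uniformly on $t\ge0$, and we fix $\alpha$ so that the bound $1/8$ becomes at most $1/4$.

Finally let $\delta\to0$. Exponential stability implies that the nonlinear and linear responses differ by $O(\delta^2)$ uniformly in time, with a constant depending on $N$ and $\alpha$. Hence $T(\delta)\le(1+\eta/2)\bar t$ for all sufficiently small $|\delta|$.
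\end{proof}

\end{document}
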